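\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dto}{\overset{\mathcal{D}}{\rightarrow}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{\textbf{A short proof of the asymptotic normality of moment based
estimators in copula models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Using a first-order expansion, two variance computations and
Brouwer's theorem, we give a short proof of the limit theorem of Brahimi and
Necir for moment based estimation of copulas. No theory of rank statistics or
empirical processes is needed. The original theorem is stated for one system
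of moment equations, while its proof concerns another. For the second system
we establish it in every dimension, with the stated covariance and without two
of its assumptions. For the first we prove that it is true in dimension two,
show that it is false in every higher dimension, and give the correct
limit.\medskip

\noindent\textbf{MSC classification:} Primary 62G05; Secondary 62G20.

\noindent\textbf{Keywords:} Asymptotic normality; Copula moments; Hoeffding
projection; Rank statistics; Z-estimator.
\end{abstract}

\section{Introduction}

Copulas allow the dependence in a random vector $X=(X_1,\dots,X_d)$, $d\geq2$,
to be modeled apart from its margins. If the marginal distribution functions
(df's) $F_1,\dots,F_d$ are continuous, as we assume throughout, the copula $C$
of $X$ is the df of $(F_1(X_1),\dots,F_d(X_d))$; see Sklar (1959) and Nelsen
(2006). In a semiparametric model the margins are unknown and $C=C_{\theta_0}$
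is a member of a family $\{C_\theta,\ \theta\in\mathcal{O}\}$, with
$\mathcal{O}\subset\mathbb{R}^r$ open. One may estimate $\theta_0$ by pseudo
maximum likelihood (Genest \textit{et al.}, 1995) or by more general rank based
estimating equations (Tsukahara, 2005). Brahimi and Necir (2012) avoid the
copula density by working with the \textit{copula moments}
\[
M_k(\theta):=\int_{[0,1]^d}C_\theta(u)^k\,dC_\theta(u),\qquad k=1,\dots,r.
\]
Their main result, Theorem 1, asserts that the resulting estimator is
consistent and asymptotically normal.

Its proof appeals to two general theorems on estimating equations (Bickel
\textit{et al.}, 1993, Theorem A.10.2; van der Vaart and Wellner, 1996, Theorem
3.3.1). The main difficulty, the effect of replacing the margins by ranks, is
referred to Proposition 3 of Tsukahara (2005), a central limit theorem for rank
statistics in the line of Ruymgaart \textit{et al.} (1972). Results of this kind
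can also be obtained from the weak convergence of the empirical copula process
by integration by parts (Fermanian \textit{et al.}, 2004; Berghaus
\textit{et al.}, 2017); see Neumeyer \textit{et al.} (2019) for estimating
equations with scores of bounded variation. The work closest to ours is van der
Vaart and Wellner (2007, Theorem 3.1). They exploit a Lipschitz condition on the
scores, together with entropy bounds and a functional central limit theorem.

The aim of this paper is to prove the theorem without any of these tools. We
expand the estimating function once, in the observation and the parameter
together. The $n$ remainders are dependent but identically distributed, so it
is enough to bound the expectation of one of them. As copulas are Lipschitz,
dominated convergence does this, and no estimate uniform over the cube is
required. The ingredients are classical. Expansion of the score of a rank
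statistic goes back to Chernoff and Savage (1958), projection of a double sum
to Hoeffding (1948), and the use of Brouwer's theorem to obtain a consistent
root to Aitchison and Silvey (1958).

The statement itself needs a correction. Brahimi and Necir define their
estimator through the empirical copula, but their proof and their covariance
formula concern equations in which $C_\theta$ takes its place. These give
different estimators, and the theorem as printed is false for $d\geq3$. We
therefore treat both. Section \ref{sec2} states the results, and Section
\ref{sec3} contains an application and the counterexamples. Section \ref{sec4}
concludes. All proofs are in the Appendix; that of the main theorem is Section
\ref{A1}.

\section{Estimation by copula moments}\label{sec2}

Let $X_i=(X_{1i},\dots,X_{di})$, $i=1,\dots,n$, be independent copies of $X$,
with joint empirical df $F_n$ and marginal empirical df's $F_{jn}$. The
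pseudo-observations and the empirical copula are
\[
\widehat U_i:=\big(F_{1n}(X_{1i}),\dots,F_{dn}(X_{di})\big),\qquad
C_n(u):=F_n\big(F_{1n}^{-1}(u_1),\dots,F_{dn}^{-1}(u_d)\big).
\]
The two systems of equations in $\theta$ are
\begin{align}
M_k(\theta)&=\frac1n\sum_{i=1}^nC_\theta(\widehat U_i)^k,
&&k=1,\dots,r,\tag{Z}\label{Z}\\
M_k(\theta)&=\frac1n\sum_{i=1}^nC_n(\widehat U_i)^k=:\widehat M_k,
&&k=1,\dots,r.\tag{CM}\label{CM}
\end{align}
The theorem of Brahimi and Necir names \eqref{CM}, which is their system (8),
and their Appendix A.1 studies \eqref{Z}. By a \textit{consistent root} of a
system we mean a sequence of random vectors that solves it with probability
tending to one and converges to $\theta_0$ in probability.

Let $\xi$ be a random vector with df $C=C_{\theta_0}$, write
$\partial_j=\partial/\partial u_j$, and let $|\cdot|$ be the Euclidean norm.
Denote by $M$, $L$ and $V$ the vectors with components $M_k$,
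\begin{align*}
L_k(u;\theta)&:=C_\theta(u)^k-M_k(\theta),\\
V_k(w)&:=\sum_{j=1}^d\int_{[0,1]^d}\partial_j(C^k)(u)
\big(\ind\{w_j\leq u_j\}-u_j\big)\,dC(u).
\end{align*}
The hypotheses of the original theorem are the \textit{concordance ordering
condition}
\begin{equation}\label{order}
\theta\neq\theta'\ \Longrightarrow\ C_\theta\neq C_{\theta'},
\text{ and either }C_\theta\leq C_{\theta'}\text{ or }C_\theta\geq C_{\theta'},
\end{equation}
and the following three.
\begin{itemize}
\item $[H.1]$ The map $\theta\mapsto\E L(\xi;\theta)$ vanishes only at
$\theta_0$.
\item $[H.2]$ The Jacobian matrix $\dot L(u;\theta)$ of $L$ with respect to
$\theta$ exists and is continuous on $[0,1]^d\times\mathcal{O}$, and
$|\dot L(u;\theta)|\leq h(u)$ with $\E h(\xi)<\infty$.
\item $[H.3]$ The matrix $A_0:=\E\dot L(\xi;\theta_0)$ is invertible.
\end{itemize}
The original statement also presupposes the derivatives of $C$ that occur in
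$V$. We use this in the following form.
\begin{itemize}
\item $[H.0]$ $C$ is differentiable at $dC$-almost every point.
\end{itemize}

\begin{remark}
Assumption $[H.0]$ is immediate if the $\partial_jC$ are continuous on
$(0,1)^d$. By Rademacher's theorem it holds for every copula with a density.
Lemma \ref{diff} shows that it even follows from the mere existence of the
$\partial_jC$ on $(0,1)^d$.
\end{remark}

\begin{theorem}\label{TH1}
Under $[H.0]$, $[H.2]$ and $[H.3]$, system \eqref{Z} has a consistent root, and
every consistent root $\widehat\theta$ satisfies
\[
\sqrt n\,(\widehat\theta-\theta_0)\dto
\mathcal{N}\big(0,A_0^{-1}D_0(A_0^{-1})^T\big),\qquad
D_0:=\var\{L(\xi;\theta_0)+V(\xi)\}.
\]
\end{theorem}

This is the conclusion of Brahimi and Necir, for all $d$ and $r$. The proof uses
neither \eqref{order} nor $[H.1]$, and it needs the continuity of $\dot L$ only
for $u\in(0,1)^d$.

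For system \eqref{CM} the covariance is different in general. With inequalities
between vectors read coordinatewise, let $W$ have components
\[
W_k(w):=L_k(w;\theta_0)+\int_{[0,1]^d}kC(u)^{k-1}
\big(\ind\{w\leq u\}-C(u)\big)\,dC(u).
\]

\begin{theorem}\label{TH2}
Suppose that $M$ is continuously differentiable near $\theta_0$, with invertible
Jacobian matrix $J_0$ at $\theta_0$. Then system \eqref{CM} has a consistent
root, and every consistent root $\widehat\theta$ satisfies
\[
\sqrt n\,(\widehat\theta-\theta_0)\dto
\mathcal{N}\big(0,J_0^{-1}\var\{W(\xi)\}(J_0^{-1})^T\big).
\]
\end{theorem}

\begin{remark}
The asymptotic normality of the $\widehat M_k$ is not new. For Kendall's tau it
is in Hoeffding (1948); more generally, see Barbe \textit{et al.} (1996) and van
der Vaart and Wellner (2007, Example 2). We include a direct proof of a few
lines.
\end{remark}

The last result is the original theorem, as printed, in the only dimension in
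which it holds.

\begin{theorem}\label{TH3}
Let $d=2$ and assume \eqref{order}, $[H.0]$, $[H.2]$ and $[H.3]$. Then
necessarily $r=1$, and the conclusion of Theorem \ref{TH1} holds for system
\eqref{CM} as well.
\end{theorem}

\section{Application: two classes of copula models}\label{sec3}

\subsection{An Archimedean example}

The bivariate model simulated by Brahimi and Necir has generator
$(t^{-\alpha}-1)^\beta$; we take $\alpha>0$ and $\beta>1$. Their formulas for its
first two moments may be written
\[
\frac{1}{1-2M_1}=\beta(2+\alpha),\qquad\frac{2}{1-3M_2}=\beta(3+\alpha).
\]
The right-hand sides have Jacobian determinant $\beta\neq0$, so Theorem
\ref{TH2} gives the limit law of their explicit estimator. The original theorem
does not cover this model, because \eqref{order} and $[H.2]$ together force
$r=1$.

\subsection{Counterexamples to the printed statement}\label{counter}

For $d\geq3$ and $p\in\{2,3\}$, consider the Farlie--Gumbel--Morgenstern copulas
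\[
C_\theta(u)=u_1\cdots u_d\Big\{1+\theta\prod_{j=1}^p(1-u_j)\Big\},
\qquad-1<\theta<1,
\]
with densities $1+\theta\prod_{j\leq p}(1-2u_j)$. They are polynomial in
$(u,\theta)$ and, inside the cube, strictly increasing in $\theta$. Thus
\eqref{order}, $[H.0]$ and $[H.2]$ hold. The functions $t$, $t(1-t)$, $t(1-2t)$
and $t(1-t)(1-2t)$ have integrals $1/2$, $1/6$, $-1/6$ and $0$ over $[0,1]$, so
\[
\int C_\theta\,dC_{\theta'}=2^{-d}\big\{1+3^{-p}\theta+(-3)^{-p}\theta'\big\}.
\]
Hence $\E L(\xi;\theta)=A_0(\theta-\theta_0)$ with $A_0=-2^{-d}(-3)^{-p}$, and
$[H.1]$ and $[H.3]$ hold too.\medskip

\noindent\textit{A root need not exist.} Take $p=3$ and any $d\geq3$. Then
$M_1(\theta)=2^{-d}$ for all $\theta$, whereas $n^2\widehat M_1$ is an integer.
So \eqref{CM} has no solution when $n$ is odd.\medskip

\noindent\textit{When it exists, the variance may differ.} Take $p=2$, $d=3$ and
$\theta_0=0$, so that $A_0=-1/72$ and $J_0=1/36$. The variables
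$z_j:=2\xi_j-1$ are independent and centered, with variance $1/3$. Put
$Q:=z_1z_2+z_1z_3+z_2z_3$. Then
\begin{align*}
W(\xi)&=\prod_j\xi_j+\prod_j(1-\xi_j)-\frac14=\frac Q4,\\
L(\xi;0)+V(\xi)&=\prod_j\xi_j-\frac18-\frac18\sum_jz_j=\frac{Q+z_1z_2z_3}{8}.
\end{align*}
By Theorem \ref{TH2}, the root of \eqref{CM} has asymptotic variance $81/3=27$.
The printed formula gives $81(1/3+1/27)=30$.

\section{Comments and conclusions}\label{sec4}

The covariance $A_0^{-1}D_0(A_0^{-1})^T$ belongs to system \eqref{Z}. Standard
errors for the explicit estimator \eqref{CM} should be computed from Theorem
\ref{TH2}, which requires no smoothness of the copula in $u$. The two formulas
agree in the bivariate one-parameter setting of Theorem \ref{TH3}.

The only probabilistic limit theorems behind Theorem \ref{TH1} are the law of
large numbers and the central limit theorem for independent, identically
distributed vectors. This is possible because the scores $C_\theta^k$ are
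Lipschitz. The argument does not cover the unbounded scores of pseudo maximum
likelihood, for which several of the results cited in the Introduction were
designed.

\appendix
\section{Appendix}

The vectors $U_i:=(F_1(X_{1i}),\dots,F_d(X_{di}))$ are independent copies of
$\xi$. Almost surely they have no ties and have the same coordinatewise ranks as
the $X_i$.

\subsection{Proof of Theorem \ref{TH1}}\label{A1}

We begin with the simplest case of Hoeffding's projection.

\begin{lemma}\label{proj}
Let $a(u,w)$ be a bounded Borel function with $\E a(u,\xi)=0$ for all $u$, and
put $\bar a(w):=\E a(\xi,w)$. Then $\E\bar a(\xi)=0$ and
\[
\frac1{n^2}\sum_{i,l=1}^na(U_i,U_l)=\frac1n\sum_{l=1}^n\bar a(U_l)+O_{\Prob}(n^{-1}).
\]
\end{lemma}

\noindent\textit{Proof.} The first claim is Fubini's theorem. So
$b(u,w):=a(u,w)-\bar a(w)$ has mean zero in each argument when the other is
fixed. Therefore $\E[b(U_i,U_l)b(U_{i'},U_{l'})]=0$ whenever some index occurs
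exactly once among $i,l,i',l'$. At most $3n^2$ quadruples remain, and
$n^{-2}\sum_{i,l}b(U_i,U_l)$ has second moment $O(n^{-2})$.\eop

With $q(u,w):=(\ind\{w_j\leq u_j\}-u_j)_{1\leq j\leq d}$ we have
\[
\Delta_i:=\widehat U_i-U_i=\frac1n\sum_{l=1}^nq(U_i,U_l).
\]
Given $U_i$, the terms with $l\neq i$ are independent and centered, and the
remaining one is constant. Since $|q|^2\leq d$,
\begin{equation}\label{second}
\E\big[|\Delta_i|^2\mid U_i\big]\leq d/n.
\end{equation}
Fix any $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. Let $B_n$ be the closed
ball with center $\theta_0$ and radius $\delta_n$; it lies in $\mathcal{O}$ for
large $n$.\medskip

\noindent\textbf{Step 1: the remainder.} Uniformity of the margins gives
$|C_\theta(v)-C_\theta(u)|\leq\sum_j|v_j-u_j|$. So $L(\cdot;\theta)$ has a
Lipschitz constant $c$ depending only on $d$ and $r$. Let $G(u)$ be the Jacobian
matrix of $L(\cdot;\theta_0)$ where $C$ is differentiable, and zero elsewhere.
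Define $R_i$ by
\begin{equation}\label{taylor}
L(\widehat U_i;\theta)=L(U_i;\theta_0)+G(U_i)\Delta_i
+\dot L(U_i;\theta_0)(\theta-\theta_0)+R_i(\theta),
\end{equation}
and set, with $0/0=0$,
\[
\varepsilon_i:=\sup_{\theta\in B_n}
\frac{|R_i(\theta)|}{|\Delta_i|+|\theta-\theta_0|}.
\]
Passing from $(\widehat U_i,\theta)$ to $(U_i,\theta)$ by the Lipschitz bound,
and then to $(U_i,\theta_0)$ by $[H.2]$, we get
$\varepsilon_i\leq2c+2h(U_i)$.

For $dC$-almost every $u$, the function $L$ is jointly differentiable at
$(u,\theta_0)$. This follows from $[H.0]$, the continuity of $\dot L$ and the
identity
\[
L(v;\theta)=L(v;\theta_0)
+\int_0^1\dot L\big(v;\theta_0+t(\theta-\theta_0)\big)(\theta-\theta_0)\,dt.
\]
Given that $U_1$ is such a point, $\varepsilon_1$ is bounded, and it tends to
zero in probability by \eqref{second} and $\delta_n\to0$. Thus
$\E[\varepsilon_1^2\mid U_1]^{1/2}$ tends to zero almost surely and is at most
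$2c+2h(U_1)$. The conditional Cauchy--Schwarz inequality, \eqref{second} and
dominated convergence give
\[
\E\big[\varepsilon_1(1+\sqrt n|\Delta_1|)\big]
\leq(1+\sqrt d)\,\E\big[\E[\varepsilon_1^2\mid U_1]^{1/2}\big]\to0.
\]
By symmetry, the left side is also the expectation of
$\rho_n:=n^{-1}\sum_i\varepsilon_i(1+\sqrt n|\Delta_i|)$. Hence
$\rho_n=o_{\Prob}(1)$, and by the definition of $\varepsilon_i$,
\begin{equation}\label{rem}
\frac1n\sum_{i=1}^n|R_i(\theta)|\leq\rho_n\big(n^{-1/2}+|\theta-\theta_0|\big),
\qquad\theta\in B_n.
\end{equation}

\noindent\textbf{Step 2: the linear terms.} By definition,
$V(w)=\E[G(\xi)q(\xi,w)]$. Lemma \ref{proj}, applied to the components of
$G(u)q(u,w)$, and the law of large numbers give
\[
\frac1n\sum_iG(U_i)\Delta_i=\frac1n\sum_iV(U_i)+O_{\Prob}(n^{-1}),\qquad
\frac1n\sum_i\dot L(U_i;\theta_0)=A_0+o_{\Prob}(1).
\]
Put $\Phi_n(\theta):=n^{-1}\sum_iL(\widehat U_i;\theta)$ and
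$S_n:=n^{-1}\sum_i\{L(U_i;\theta_0)+V(U_i)\}$. Averaging \eqref{taylor} and using
\eqref{rem}, we obtain $\eta_n=o_{\Prob}(1)$, not depending on $\theta$, such that
\begin{equation}\label{lin}
|\Phi_n(\theta)-S_n-A_0(\theta-\theta_0)|
\leq\eta_n\big(n^{-1/2}+|\theta-\theta_0|\big),\qquad\theta\in B_n.
\end{equation}
The summands of $S_n$ are independent, identically distributed, bounded and
centered, so $\sqrt nS_n\dto\mathcal{N}(0,D_0)$.\medskip

\noindent\textbf{Step 3: the root.} The solutions of \eqref{Z} are the fixed
points of the continuous map $T_n(\theta):=\theta-A_0^{-1}\Phi_n(\theta)$. By
\eqref{lin},
\begin{equation}\label{fix}
|T_n(\theta)-\theta_0|\leq|A_0^{-1}|
\big(|S_n|+\eta_nn^{-1/2}+\eta_n|\theta-\theta_0|\big),\qquad\theta\in B_n.
\end{equation}
The right side is $o_{\Prob}(\delta_n)$ uniformly on $B_n$. With probability
tending to one, $T_n$ therefore maps $B_n$ into itself, and has a fixed point
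there by Brouwer's theorem. Taking the lexicographically smallest one, or
$\theta_0$ if there is none, gives a measurable consistent root.

Any consistent root $\widehat\theta$ lies in $B_n$ with probability tending to
one, provided $\delta_n$ is chosen to decrease slowly enough. Since
$T_n(\widehat\theta)=\widehat\theta$ with probability tending to one,
\eqref{fix} gives $\widehat\theta-\theta_0=O_{\Prob}(n^{-1/2})$. Then \eqref{lin}
gives
\[
\sqrt n\,(\widehat\theta-\theta_0)=-A_0^{-1}\sqrt nS_n+o_{\Prob}(1),
\]
and the theorem follows.\eop

\subsection{Proof of Theorem \ref{TH2}}

Since $F_{jn}^{-1}(F_{jn}(X_{ji}))=X_{ji}$, we have
$C_n(\widehat U_i)=F_n(X_i)$, and so
\[
\Gamma_i:=C_n(\widehat U_i)-C(U_i)
=\frac1n\sum_{l=1}^n\big(\ind\{U_l\leq U_i\}-C(U_i)\big).
\]
As in \eqref{second}, $\E\Gamma_i^2\leq1/n$. By Taylor's formula,
$C_n(\widehat U_i)^k$ differs from $C(U_i)^k+kC(U_i)^{k-1}\Gamma_i$ by at most
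$k^2\Gamma_i^2$. Lemma \ref{proj}, with
$a(u,w)=kC(u)^{k-1}(\ind\{w\leq u\}-C(u))$, now yields
\[
\widehat M_k-M_k(\theta_0)=\frac1n\sum_{i=1}^nW_k(U_i)+O_{\Prob}(n^{-1}),
\]
with bounded, centered summands. By the inverse function theorem, $M$ is a
diffeomorphism between neighborhoods of $\theta_0$ and $M(\theta_0)$. Hence
$M^{-1}(\widehat M_1,\dots,\widehat M_r)$ is a consistent root, and any other
equals it with probability tending to one. The central limit theorem and the
delta method finish the proof.\eop

\subsection{Partial derivatives and assumption $[H.0]$}

Part (i) below, a form of the transformation of Rosenblatt (1952), is used for
Theorem \ref{TH3}. Part (ii) serves only to include copulas whose partial
derivatives exist but are discontinuous. On the relation between these
derivatives and conditional laws, see Dietrich and Trutschnig (2024).

\begin{lemma}\label{diff}
Suppose that the $\partial_jC$ exist on $(0,1)^d$; if $d=2$, existence
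$dC$-almost everywhere is enough. Then:
\begin{itemize}
\item[(i)] if $d=2$, the variable $\partial_jC(\xi)$ is uniform on $(0,1)$ and
independent of $\xi_j$;
\item[(ii)] assumption $[H.0]$ holds.
\end{itemize}
\end{lemma}

\noindent\textit{Proof.} Fix $j\neq l$, and take $\gamma<1$ close enough to $1$
for the event $\{\xi_m\leq\gamma\text{ for all }m\neq j,l\}$ to have positive
probability. Let $(S,T)$ have the law of $(\xi_j,\xi_l)$ given this event. Let
$I_N(s)$ be the dyadic interval of length $2^{-N}$ containing $s$, and put
\[
p_N(s,t):=\frac{2^N\Prob(S\in I_N(s),\,T\leq t)}{2^N\Prob(S\in I_N(s))}.
\]
As $T$ has no atoms, $p_N(S,T)$ is uniform given $I_N(S)$. Almost surely at
$(s,t)=(S,T)$, the numerator converges, being a constant multiple of a
difference quotient of $C$, and the denominator has a positive limit by
Lebesgue's differentiation theorem. The limit $p(S,T)$ is thus uniform and
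independent of every $I_N(S)$, hence of $S$. For $d=2$ we have
$p=\partial_jC$, which proves (i).

Given $S$, a function of $T$ is uniform, so the conditional law of $T$ almost
surely has no atoms. Letting $\gamma\uparrow1$ along a sequence, we see that the
law $K(s,\cdot)$ of $\xi_l$ given $\xi_j=s$ has no atoms for almost every $s$.
Also, for almost every $s$ and all intervals $I$ with rational endpoints,
Lebesgue's theorem gives
$\Prob(|\xi_j-s|\leq\delta,\,\xi_l\in I)/(2\delta)\to K(s,I)$ as
$\delta\downarrow0$. Take $s=u_j$ and shrink $I$ around $u_l$. For $dC$-almost
every $u$ and all $j\neq l$, this gives
\begin{equation}\label{small}
\Prob\big(|\xi_j-u_j|\leq\delta,\ |\xi_l-u_l|\leq\delta\big)=o(\delta).
\end{equation}
With $e_j$ the coordinate vectors, the variable
\[
\ind\{\xi\leq u+x\}-\ind\{\xi\leq u\}
-\sum_j\big(\ind\{\xi\leq u+x_je_j\}-\ind\{\xi\leq u\}\big)
\]
is at most $d+1$ in absolute value. It vanishes unless $|\xi_j-u_j|\leq|x|$ for
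at least two indices $j$. Taking expectations and using \eqref{small}, we get
$C(u+x)-C(u)=\sum_j\partial_jC(u)x_j+o(|x|)$.\eop

\subsection{Proof of Theorem \ref{TH3}}

We have $M(\theta)=-L(0;\theta)$ and $C_\theta(u)=L_1(u;\theta)-L_1(0;\theta)$.
By $[H.2]$, $M$ is continuously differentiable and $C_\theta(u)$ has a jointly
continuous derivative $\dot C_\theta(u)$ in $\theta$. The real function
$\theta\mapsto\int C_\theta(u)\,du$ is continuous, and one-to-one by
\eqref{order}. No such function exists on a circle, so $r=1$.

For $d=2$,
\begin{equation}\label{surv}
\int\ind\{w\leq u\}\,dC(u)=1-w_1-w_2+C(w).
\end{equation}
Integration against $dC_\theta(w)$ gives $\int C_\theta\,dC=\int C\,dC_\theta$,
whence
\[
\frac{M(\theta)-M(\theta_0)}{\theta-\theta_0}
=\int\frac{C_\theta-C}{\theta-\theta_0}\,(dC_\theta+dC).
\]
As $\theta\to\theta_0$, the integrand tends uniformly to the continuous function
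$\dot C_{\theta_0}$, and $dC_\theta\to dC$ weakly. Thus
$J_0=2\int\dot C_{\theta_0}\,dC$. Since $A_0=\int\dot C_{\theta_0}\,dC-J_0$, we
get $J_0=-2A_0\neq0$.

By Lemma \ref{diff}(i), $\E[\partial_jC(\xi)\mid\xi_j]=1/2$, so
$V(w)=(1-w_1-w_2)/2$. By \eqref{surv},
\[
W(w)=2L(w;\theta_0)+1-w_1-w_2=2\{L(w;\theta_0)+V(w)\}.
\]
Theorem \ref{TH2} therefore applies, and its variance equals
$4D_0/(4A_0^2)=D_0/A_0^2$.\eop

\end{document}
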